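\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\title{\bf Ultrahigh dimensional variable screening: beyond exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hA}{\widehat{\mathcal{A}}}

\begin{document}
\maketitle

\begin{abstract}\footnotesize
\noindent A simple way to remove false positives from a screened list is to
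rank the features on two halves of the sample and keep those that are among the
best $d$ on both. \citet{FSW09} bounded the number $V$ of inactive features
that survive, assuming that the $m$ inactive features are exchangeable. The
same assumption underlies the usual false positive bounds for stability
selection, and it excludes autoregressive, block and heterogeneous factor
designs. We prove an inequality for $V$ that needs no symmetry and contains
their theorem as a special case. For Gaussian noise features whose correlation
matrix has largest eigenvalue $\Lambda$, it yields $EV\le d(d+3\Lambda)/m$ and
$P(V\ge r)\le\{22\,d(d+\Lambda)/(rm)\}^{\max(1,r/\Lambda)}$, for every loss
function and every sample size. Block designs show that this is optimal, apart
from the constant and the rounding of the exponent. If instead only the
smallest eigenvalue $\alpha$ is controlled, we obtain
$EV\le(2d/\alpha)(4d/m)^{\alpha}$, and the exponent $\alpha$ is optimal. This
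last bound is a case of a result for general Gaussian designs, which also
allows small and unequal correlations between the inactive features and the
response.

\vskip 4.5mm
\noindent {\bf 2020 Mathematics Subject Classification:} 62J15, 62F07, 60E15.

\noindent {\bf Keywords and Phrases:} Correlated features, false positives,
reverse hypercontractivity, sample splitting, stability selection, sure
independence screening.
\end{abstract}

\newpage

\section{Introduction}\label{Sec:Intro}

Studies in genomics, imaging and finance often record far more features than
subjects, and the features are seldom independent. Neighboring genetic markers
are inherited together, genes act in pathways of different sizes, and asset
returns respond to common factors with different loadings. An error guarantee
for variable selection is most useful when it tolerates such uneven dependence.

When the number $p$ of features is very large, the analysis commonly begins
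with sure independence screening, or SIS \citep{FL08}, which retains the $d$
features with the best marginal fit. Most of the retained features are
typically inactive. \citet{FSW09} therefore proposed to screen each half of the
sample separately and to intersect the two lists. Let $m$ be the number of
inactive features and $V$ the number of them in the intersection. Their
Theorem~1 states that, if the inactive features are exchangeable, then
\begin{equation}\label{eq:FSW}
P(V\ge r)\le\binom dr^{2}\Big/\binom mr ,
\end{equation}
which is at most $(d^2/m)^r/r!$ when $d^2\le m$. The bound holds for every
sample size and loss function, and it requires no knowledge of the null
distribution of the screening statistic.

The main later developments concern repeated splitting. For stability
selection, \citet{MB10} bounded the expected number of false positives by a
multiple of $d^2/p$, again under exchangeability. \citet{SS13} sharpened the
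multiple under shape constraints. They also dispensed with exchangeability, by
counting the selected features that have low selection probability; to count
all the inactive ones, it is still necessary to know that each of them has low
selection probability. The tighter bounds of \citet{MM24} assume this directly,
and closed-form bounds in the recent extensions of \citet{BM26} and
\citet{NZM26} rest on exchangeability conditions too. Correlated features have
been treated for other procedures, such as screening at a prescribed threshold
\citep{FS10,BFV16} and mirror statistics \citep{DLXL23}, by asymptotic
arguments. We know of no counterpart of (\ref{eq:FSW}) in terms of the
correlation structure of the design.

The difficulty is that membership of a top-$d$ list depends on all the features
at once. Even if every inactive feature is a standard normal variable
independent of the response, an isolated feature can be selected much more
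often than a member of a tight cluster, and it enjoys this advantage in both
halves. We shall see that (\ref{eq:FSW}) can then fail by an arbitrarily large
factor. What bound takes its place?

Our first goal is to answer this question. Theorem~\ref{thm:general} is an
inequality for $V$ with no assumption on the features, and it reduces exactly
to (\ref{eq:FSW}) under exchangeability. In Section~\ref{Sec:Bounds} we derive
the following from it.
\begin{enumerate}
\item {\bf Weakly dependent features}: Under a condition strictly weaker than
exchangeability, indexed by a number $\Lambda\ge1$,
\[
EV\le\frac{d(d+3\Lambda)}{m},\qquad
P(V\ge r)\le\Bigl\{\frac{22\,d(d+\Lambda)}{rm}\Bigr\}^{\max(1,\,r/\Lambda)} .
\]
For Gaussian noise features, $\Lambda$ may be taken to be the largest
eigenvalue of their correlation matrix. The exchangeable bound $d^2/m$ on the
mean thus survives, with its constant, whenever $\Lambda=o(d)$.
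\item {\bf General Gaussian designs}: With strong common factors, the largest
eigenvalue is of order $m$. For noise features whose correlation matrix has
smallest eigenvalue $\alpha>0$, we still have
$EV\le(2d/\alpha)(4d/m)^{\alpha}$. Theorem~\ref{thm:gauss} combines the two
kinds of dependence, and it permits unequal marginal correlations with the
response.
\item {\bf Stability selection}: The bounds on $EV$ carry over to stability
selection based on marginal ranking, where they count all selected inactive
features.
\end{enumerate}

Our second goal is to show that the dependence on $\Lambda$ and $\alpha$ cannot
be improved. This is done in Section~\ref{Sec:Lower}, where we also locate the
list length at which false positives begin to appear. Section~\ref{Sec:Num}
evaluates the bounds in some examples.

\section{Split screening in a general framework}\label{Sec:Method}

We observe $n=2n_0$ independent copies of $(X_1,\ldots,X_p,Y)$. Let $\cA$ be
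the set of active indices, which in a regression model is the support of the
coefficient vector $\bbeta$. Fix a set $\cN\subseteq\cA^c$ of size $m\ge d$.
The main case is $\cN=\cA^c$, but nothing will be assumed about the features
outside $\cN$ unless we say so. In particular, bounds for several classes of
inactive features can be added.

\subsection{Ranking on two half samples}

Within one half of the sample, let $\by\in\mathbb R^{n_0}$ be the response
vector and $\bX_j\in\mathbb R^{n_0}$ the column of observations on feature $j$.
Given a loss function $L$, we follow \citet{FSW09} and score feature $j$ by
\begin{equation}\label{eq:utility}
L_j=f(\bX_j,\by),\qquad
f(\bx,\by)=\inf_{b_0,b_1}\frac1{n_0}\sum_{i=1}^{n_0}L(y_i,b_0+b_1x_i),
\end{equation}
where $f$ is assumed finite and measurable. This covers generalized linear
models, robust regression and margin-based classification. Squared error loss
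amounts to ranking by absolute sample correlation. For every loss,
\begin{equation}\label{eq:invariance}
f(c\bx,\by)=f(\bx,\by)\qquad\mbox{for all }c\ne0 .
\end{equation}
Features are ranked by increasing $L_j$. Ties are broken by independent uniform
variables $\xi_j$ on $(0,1)$, drawn afresh in each half. Let $\hA^{(1)}$ and
$\hA^{(2)}$ be the two sets of $d$ best features, and put
\[
V=|\hA^{(1)}\cap\hA^{(2)}\cap\cN| .
\]

A \emph{calibration} is a random vector $(U_j)_{j\in\cN}$ in $[0,1]^m$, defined
jointly with a half sample, such that $U_j\le U_k$ whenever $j$ is ranked ahead
of $k$. It is used only in proofs, so it may involve unknown parameters and
latent variables. The two halves carry independent copies. We write
$U_{(1)}\le\cdots\le U_{(m)}$ for the ordered values, and
\[
N_B(t)=|\{j\in B:U_j\le t\}|\quad(B\subseteq\cN),\qquad N(t)=N_{\cN}(t).
\]
For any distribution function $F$, possibly random, one calibration is
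\begin{equation}\label{eq:transform}
U_j=F(L_j-)+\xi_j\{F(L_j)-F(L_j-)\}.
\end{equation}
If $F$ is the distribution function of $L_j$, this $U_j$ is uniform on $(0,1)$.

\subsection{Exchangeable features}

The exchangeability condition of \citet{FSW09} is stated at a level $r$. At
every level it implies the following, with $\cN=\cA^c$.
\begin{description}
\item[(A1)] The joint law of $Y$ and $(X_j)_{j\in\cN}$ is invariant under
permutations of $\cN$.
\end{description}
Under (A1), the ranks $(R_j)_{j\in\cN}$ of the features within $\cN$ form a
uniform random permutation of $1,\ldots,m$. We then use the calibration
\begin{equation}\label{eq:ranks}
U_j=(R_j-\zeta)/m,
\end{equation}
where $\zeta$ is a single uniform variable on $(0,1)$, independent of the
ranks.

\subsection{Gaussian inequalities}\label{Sec:Tools}

We need three known inequalities. The first is a form of the inequality of
\citet{BL76}, given by \citet[Theorem~1(i)]{CDP15}. Let $\bZ_1,\ldots,\bZ_m$ be
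jointly Gaussian vectors whose joint covariance matrix is at most $\Lambda\ge1$
times its block diagonal part, in the positive semidefinite order. Then
\[
E\prod_jg_j(\bZ_j)\le\prod_j\{Eg_j(\bZ_j)^\Lambda\}^{1/\Lambda}
\]
for all nonnegative measurable $g_j$. Suppose that $N=\sum_jI_j$, where $I_j$
is an indicator determined by $(\bZ_j,\xi_j)$. Append the normal quantile
$\Phi^{-1}(\xi_j)$ to $\bZ_j$, take $g_j=e^{\theta I_j/\Lambda}$, and use
$1+x\le e^x$. This gives
\begin{equation}\label{eq:BL}
Ee^{\theta N/\Lambda}\le\exp\{(e^\theta-1)EN/\Lambda\}
\qquad\mbox{for all }\theta\in\mathbb R .
\end{equation}

The second is the reverse hypercontractive inequality for even functions of
\citet[Theorem~1.5]{NT24}. Let $\bZ$ be a standard normal vector, let
$\phi\ge0$ be bounded and even, and put
$Q(\bw)=E\phi(\sqrt{1-a}\,\bw+\sqrt a\,\bZ)$, where $0<a<1$. Then
\[
\{EQ(\bZ)^{-b}\}^{-1/b}\ge\{E\phi(\bZ)^{\alpha}\}^{1/\alpha}
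\qquad\mbox{for }0<\alpha\le a,\quad 0<b\le a/(1-a).
\]
(In their notation, $a=1-e^{-2s}$.) If $\phi\le1$ and $E\phi(\bZ)=t>0$, then
$\phi^\alpha\ge\phi$, so that
\begin{equation}\label{eq:NT}
EQ(\bZ)^{-\alpha/(1-\alpha)}\le t^{-1/(1-\alpha)} .
\end{equation}
Inequality (\ref{eq:NT}) also holds for $\alpha<a=1$, since then $Q\equiv t$.

Third, for any measurable $\phi$ with values in $[0,1]$, any vector $\ba$ and
any $v>0$,
\begin{equation}\label{eq:shift}
E\phi(\bZ+\ba)\le\{E\phi(\bZ)\}^{v/(v+1)}\,e^{v\|\ba\|^2/2}.
\end{equation}
This is H\"older's inequality, because the likelihood ratio
$\exp(\ba^T\bZ-\|\ba\|^2/2)$ has $L_{v+1}$ norm $e^{v\|\ba\|^2/2}$.

\section{False positives without exchangeability}\label{Sec:Bounds}

\subsection{A general bound}

A standard way to study a top-$d$ list is to compare its random cutoff with a
fixed threshold; see \citet{Th13} for an application to hashing with limited
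independence. We compare it instead with the cutoff in the other half. By
symmetry we may suppose that the other cutoff is the larger, and it is
independent of the scores to which it is then applied. For a given calibration,
define
\[
G_r(t)=\max_{J\subseteq\cN,\,|J|=r}P\Bigl(\max_{j\in J}U_j\le t\Bigr),\qquad
H_r(t)=\max_{B\subseteq\cN,\,|B|=d}P\{N_B(t)\ge r\}.
\]

\begin{theorem}\label{thm:general}
For any distribution of the data, any calibration and $1\le r\le d$,
\begin{equation}\label{eq:moment}
P(V\ge r)\le E\binom Vr\le2\sum_{i=r}^d\binom{i-1}{r-1}EG_r(U_{(i)})
\end{equation}
and
\begin{equation}\label{eq:decouple}
P(V\ge r)\le2EH_r(U_{(d)}).
\end{equation}
Under {\rm(A1)}, with the calibration (\ref{eq:ranks}), the right-hand side of
(\ref{eq:moment}) equals $\binom dr^2/\binom mr$.
\end{theorem}

\begin{proof}
Let $S^{(h)}$ consist of the $d$ best members of $\cN$ in half $h$. Then
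$\hA^{(h)}\cap\cN\subseteq S^{(h)}$, so $V\le|S^{(1)}\cap S^{(2)}|$. For
$J\subseteq\cN$ with $|J|=r$, put $M_J^{(h)}=\max_{j\in J}U_j^{(h)}$. The
halves are independent and identically distributed. Conditioning on the first,
\[
P(J\subseteq S^{(1)}\cap S^{(2)})
\le2P(J\subseteq S^{(1)},\,M_J^{(2)}\le M_J^{(1)})
\le2E\bigl[1_{\{J\subseteq S^{(1)}\}}G_r(M_J^{(1)})\bigr].
\]
Exactly $\binom{i-1}{r-1}$ sets $J$ have their worst member in position $i$,
and for these $M_J^{(1)}=U_{(i)}^{(1)}$. Summing over $J$ proves
(\ref{eq:moment}).

If $U_{(d)}^{(2)}\le U_{(d)}^{(1)}$, then every $j\in S^{(2)}$ has
$U_j^{(2)}\le U_{(d)}^{(1)}$. Hence
\[
P(V\ge r)\le2P\bigl\{N^{(2)}_{S^{(1)}}(U_{(d)}^{(1)})\ge r\bigr\},
\]
and conditioning on the first half proves (\ref{eq:decouple}).

Finally, under (A1) and (\ref{eq:ranks}), for $0<z<1$,
\[
G_r\Bigl(\frac{i-z}m\Bigr)
=\biggl\{\binom{i-1}r+(1-z)\binom{i-1}{r-1}\biggr\}\Big/\binom mr .
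\]
As $U_{(i)}=(i-\zeta)/m$, we get
$2EG_r(U_{(i)})=\{\binom ir+\binom{i-1}r\}/\binom mr$. Multiplying by
$\binom{i-1}{r-1}=\binom ir-\binom{i-1}r$ gives a telescoping sum with value
$\binom dr^2/\binom mr$.
\end{proof}

The proof uses only that the two rankings are independent and identically
distributed. Its advantage is that no individual selection probability has to
be bounded. For instance, if the $U_j$ are uniform, then
$EV\le2E\sum_{i\le d}U_{(i)}$, whatever their dependence.

\subsection{Weakly dependent features}

We replace (A1) by the following condition, in which $\Lambda\ge1$ is a real
number.
\begin{description}
\item[(A2)] There is a calibration such that, for all $B\subseteq\cN$,
$t\in[0,1]$ and $\theta\in\mathbb R$,
\[
E\exp\{\theta N_B(t)/\Lambda\}\le\exp\{|B|\,t\,(e^\theta-1)/\Lambda\}.
\]
\end{description}
Informally, small scores fluctuate no more than if they arrived in independent
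clusters of size $\Lambda$. The condition can be verified from the design
alone.

\begin{proposition}\label{prop:A2}
Condition {\rm(A1)} implies {\rm(A2)} with $\Lambda=1$. Moreover, suppose that
there is a random vector $W$, which includes $Y$ and may include latent
variables, given which the $X_j$, $j\in\cN$, have a common marginal
distribution. Then {\rm(A2)} holds in each of the following cases:
\begin{enumerate}
\item[\rm(i)] given $W$, these features are jointly Gaussian, and their
correlation matrix has largest eigenvalue at most $\Lambda$;
\item[\rm(ii)] $\cN$ can be partitioned into at most $\Lambda$ classes, within
each of which the features are independent given $W$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under (A1), use (\ref{eq:ranks}). Given $\zeta$, the set $\{j:U_j\le t\}$ is a
uniform subset of $\cN$ of size $K=\lfloor mt+\zeta\rfloor$. The moment
generating function of a sample sum without replacement is at most that with
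replacement \citep[Theorem~4]{Ho63}. Thus $E(e^{\theta N_B(t)}\mid\zeta)\le w^K$,
where $w=1+|B|(e^\theta-1)/m$. Now $K$ is $\lfloor mt\rfloor$ plus a Bernoulli
variable, and $EK=mt$. Hence $Ew^K\le e^{mt(w-1)}$, as required.

In cases (i) and (ii), condition on the values $\bW$ of $W$ in the half sample.
The columns $\bX_j$, $j\in\cN$, then have a common law, so the $L_j$ have a
common distribution function $F$. The calibration (\ref{eq:transform}) is
therefore conditionally uniform. In case (i), the rows are conditionally
independent, with covariance matrices bounded by $\Lambda$ times their
diagonals, so (\ref{eq:BL}) applies to the columns. In case (ii), let
$B_1,B_2,\ldots$ be the intersections of $B$ with the classes. As in
\citet{Ja04}, H\"older's inequality gives
\[
E(e^{\theta N_B(t)/\Lambda}\mid\bW)
\le\prod_l\{E(e^{\theta N_{B_l}(t)}\mid\bW)\}^{1/\Lambda}
=\{1+t(e^\theta-1)\}^{|B|/\Lambda}.
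\]
In both cases, taking expectations yields (A2).
\end{proof}

With $W=Y$, case (i) covers arbitrarily correlated Gaussian noise features;
their means and variances do not affect (\ref{eq:utility}). Including active
features or latent factors in $W$ allows the inactive features to share a
component that is related to the response. Case (ii) covers non-Gaussian
features with a dependency graph of maximum degree at most $\Lambda-1$.

The next lemma controls the cutoff. Write $\psi(\theta)=e^\theta-1-\theta$.

\begin{lemma}\label{lem:cutoff}
For each real $k\ge1$ there is a positive random variable $\Xi$, whose law
depends only on $(d,\Lambda,k)$, with the following properties. First,
$(E\Xi^k)^{1/k}\le(\sqrt d+\sqrt{k\Lambda})^2$. Second, if $\nu\ge0$ and $N$
satisfies $Ee^{\theta N/\Lambda}\le\exp\{\nu(e^\theta-1)/\Lambda\}$ for all
$\theta$, then $P(N<d)\le P(\Xi>\nu)$.
\end{lemma}

\begin{proof}
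Let $\theta>0$ solve $d\psi(\theta)=k\Lambda$. Put
$\Xi=(\theta d+\Lambda\mathcal E)/(1-e^{-\theta})$, where $\mathcal E$ is
standard exponential. By Markov's inequality,
\[
P(N<d)\le\min\bigl[1,\exp\{(\theta d-\nu(1-e^{-\theta}))/\Lambda\}\bigr]
=P(\Xi>\nu).
\]
Since $E\mathcal E^k=\Gamma(k+1)\le k^k$, Minkowski's inequality gives
\[
(E\Xi^k)^{1/k}\le\frac{\theta d+k\Lambda}{1-e^{-\theta}}
=de^\theta=d+\theta d+k\Lambda .
\]
Lastly, $\psi(\theta)\ge\theta^2/2$ implies $\theta d\le\sqrt{2dk\Lambda}$.
\end{proof}

\begin{theorem}\label{thm:weak}
Assume {\rm(A2)}. Then
\begin{equation}\label{eq:mean}
EV\le\frac{d(d+3\Lambda)}m ,
\end{equation}
and, for integers $r$ with $\Lambda\le r\le d$,
\begin{equation}\label{eq:tail}
P(V\ge r)\le2\biggl\{\frac{e\,d(\sqrt d+\sqrt r)^2}{rm}\biggr\}^{r/\Lambda}.
\end{equation}
Consequently, for every integer $r\ge1$,
\begin{equation}\label{eq:allr}
P(V\ge r)\le(22\mu)^{\max(1,\,r/\Lambda)},\qquad
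\mbox{where }\mu=\frac{d(d+\Lambda)}{rm}.
\end{equation}
\end{theorem}

\begin{proof}
The two sides of the inequality in (A2) agree at $\theta=0$, and hence so do
their derivatives there. Thus $EN_B(t)=|B|t$, and $G_1(t)=t$. By
(\ref{eq:moment}) with $r=1$,
\[
EV\le2E\sum_{i=1}^dU_{(i)}=2\int_0^1E\{d-N(t)\}_+\,dt
=\frac{d^2}m+2I_1+2I_2,
\]
where
\[
I_1=\int_0^{d/m}E\{N(t)-d\}_+\,dt,\qquad
I_2=\int_{d/m}^1E\{d-N(t)\}_+\,dt .
\]
The equation $d\psi(\theta)=\Lambda$ has one positive and one negative root.
For either root, (A2) and the inequality $x_+\le e^{x-1}$ give
\begin{align*}
E\bigl[\theta\{N(t)-d\}/\Lambda\bigr]_+
&\le\exp\{-1-\theta d/\Lambda+mt(e^\theta-1)/\Lambda\}\\
&=\exp\{(mt-d)(e^\theta-1)/\Lambda\}.
\end{align*}
Integrate over $t<d/m$ with the positive root, and over $t>d/m$ with the
negative root. Each of $I_1$ and $I_2$ is then bounded by
\[
\frac{\Lambda^2}{m\theta(e^\theta-1)}
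=\frac{d\Lambda}m\cdot\frac{\psi(\theta)}{\theta(e^\theta-1)},
\]
evaluated at the corresponding root. Since
$\psi(\theta)=\int_0^\theta(e^s-1)\,ds$, the last ratio is at most $1/2$ for
$\theta>0$, by convexity of the integrand, and at most $1$ for $\theta<0$, by
monotonicity. This proves (\ref{eq:mean}).

Next, let $k=r/\Lambda\ge1$. We claim that $H_r(t)\le(edt/r)^k$. This is
trivial if $t=0$ or $dt\ge r$. Otherwise it follows from (A2) and Markov's
inequality with $e^\theta=r/(dt)$. Also, Lemma~\ref{lem:cutoff} gives
\[
P(U_{(d)}>t)=P\{N(t)<d\}\le P(\Xi>mt),
\]
so that $EU_{(d)}^k\le\{(\sqrt d+\sqrt r)^2/m\}^k$. Substituting into
(\ref{eq:decouple}) proves (\ref{eq:tail}).

For $r\le\Lambda$, (\ref{eq:mean}) gives $P(V\ge r)\le3\mu$. For
$\Lambda\le r\le d$, (\ref{eq:tail}) gives
$P(V\ge r)\le(8e\mu)^{r/\Lambda}$, and $8e<22$. Since $V\le d$, this proves
(\ref{eq:allr}).
\end{proof}

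If all the features belong to $\cN$, their selection probabilities $\pi_j$ sum
to $d$, and $EV=\sum_j\pi_j^2\ge d^2/m$. In that case (\ref{eq:mean})
determines $EV$ to within a factor $1+3\Lambda/d$ for every design satisfying
(A2). Dependence therefore affects the mean and the tail differently. The mean
hardly changes until $\Lambda$ is comparable to $d$, whereas the exponent $r$
in (\ref{eq:FSW}) is divided by $\Lambda$.

\subsection{General Gaussian designs}

Theorem~\ref{thm:weak} says nothing when $\Lambda$ is of order $m$, as happens
in a factor model with unequal loadings. In addition,
Proposition~\ref{prop:A2} asks that all features in $\cN$ be related to the
response in the same way. For Gaussian designs we can relax both restrictions.

Let $X=(X_1,\ldots,X_p)^T\sim N(0,\Sigma)$, where without loss of generality
$\Sigma$ is a correlation matrix. Let $\eta$ be $X^T\bbeta$, scaled to unit
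variance, and suppose that $Y$ and $X$ are independent given $\eta$, as in any
generalized linear model. (If $X^T\bbeta=0$, let $\eta$ be an independent
standard normal variable.) Write $\rho_j=\mathrm{corr}(X_j,\eta)$, assume
$|\rho_j|<1$ for $j\in\cN$, and put
\[
\tau_j=\rho_j/(1-\rho_j^2)^{1/2},\qquad\tau=\max_{j\in\cN}|\tau_j| .
\]
Let $C$ be the correlation matrix of $(X_j)_{j\in\cN}$ given $\eta$. The next
condition involves numbers $0<\alpha\le1$ and $\Lambda\ge1$.
\begin{description}
\item[(A3)] We have $C=C_0+\Omega$, where $C_0$ and $\Omega$ are positive
semidefinite, $\Omega_{jj}\ge\alpha$ for all $j$, and the correlation matrix
associated with $\Omega$ has largest eigenvalue at most $\Lambda$.
\end{description}
Thus at least a share $\alpha$ of the conditional variance of each feature is
weakly dependent noise. The rest is unrestricted, and may come from any number
of factors with any loadings. The choice
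$(\alpha,\Lambda)=(1,\lambda_{\max}(C))$ is always admissible, and so is
$(\lambda_{\min}(C),1)$ when $C$ is nonsingular.

\begin{theorem}\label{thm:gauss}
Assume {\rm(A3)}, and put $\epsilon=(\sqrt d+\sqrt\Lambda)^2/m$. For every loss
function, and every $u>0$ with $u\tau^2<1$,
\begin{equation}\label{eq:gauss}
EV\le\frac{2d}\alpha\,(1-u\tau^2)^{-n/2}\,\epsilon^{\alpha u/(u+2)} .
\end{equation}
In particular, if $\tau=0$, then $EV\le2d\epsilon^\alpha/\alpha$.
\end{theorem}

\begin{proof}
Condition (A3) remains true when $\alpha$ is decreased, so by continuity we may
assume $\alpha<1$. Let $\alpha_j=\Omega_{jj}$. The residuals $X_j-\rho_j\eta$
are jointly independent of $(\eta,Y)$. By (\ref{eq:invariance}) we may rescale
the columns, and so represent them as
\[
\bX_j=\tau_j\bfeta+\sqrt{1-\alpha_j}\,\bw_j+\sqrt{\alpha_j}\,\bz_j,
\qquad j\in\cN .
\]
Here $\bfeta$ holds the $n_0$ values of $\eta$, and each $\bw_j$ and $\bz_j$ is
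standard normal in $\mathbb R^{n_0}$. The three families $(\bfeta,\by)$,
$(\bw_j)_j$ and $(\bz_j)_j$ are independent, and the joint covariance matrix of
$(\bz_j)_j$ is at most $\Lambda I$. Let $\cF$ be the $\sigma$-field generated
by $(\bfeta,\by)$, and $\cG$ the one generated by $\cF$ and $(\bw_j)_j$. Put
\[
\Delta=\tau\|\bfeta\|,\qquad
\kappa=Ee^{u\Delta^2/2}=(1-u\tau^2)^{-n/4}.
\]

Use the calibration (\ref{eq:transform}), where $F$ is the distribution
function of $f(\bZ,\by)$ for fixed $\by$ and standard normal $\bZ$. For
$0<t<1$, let $\phi_t(\bx)$ be the probability, over $\xi_j$ alone, that
$U_j\le t$ when $\bX_j=\bx$. For fixed $\by$ we have $E\phi_t(\bZ)=t$, and
$\phi_t$ is even by (\ref{eq:invariance}). Given $\cF$, the column $\bX_j$ is
distributed as $\bZ+\tau_j\bfeta$. Hence (\ref{eq:shift}) with $v=u$ gives
$G_1(t)\le\kappa t^{u/(u+1)}$; this extends to $t=0$ and $t=1$. Writing
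$T=U_{(d)}$, we obtain from (\ref{eq:moment}) that
\begin{equation}\label{eq:step1}
EV\le2d\kappa\,ET^{u/(u+1)} .
\end{equation}

It remains to bound $T$. Fix $0<t<1$, and define
\[
P_j=P(U_j\le t\mid\cG),\qquad
Q_j=E\bigl\{\phi_t(\sqrt{1-\alpha_j}\,\bw_j+\sqrt{\alpha_j}\,\bz_j)\mid\cG\bigr\}.
\]
Let $\bar P$ and $\bar Q$ be their averages over $j\in\cN$. The two quantities
differ by a shift of $\bz_j$ of length at most $\Delta/\sqrt\alpha$. By
(\ref{eq:shift}) with $v=u+1$, followed by concavity,
\begin{equation}\label{eq:PQ}
\bar Q\le\bar P^{(u+1)/(u+2)}\,e^{(u+1)\Delta^2/(2\alpha)} .
\end{equation}
Given $\cG$, the event $\{U_j\le t\}$ is determined by $(\bz_j,\xi_j)$, so
$N(t)$ satisfies (\ref{eq:BL}) with mean $m\bar P$. Take $\Xi$ from
Lemma~\ref{lem:cutoff} with $k=1$, independent of everything else. Then
$E\Xi\le m\epsilon$ and $P(T>t\mid\cG)\le P(\bar P<\Xi/m\mid\cG)$. Together
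with (\ref{eq:PQ}), this gives
\begin{equation}\label{eq:TD}
P(T>t\mid\cF)\le P(\bar Q\le D\mid\cF),\qquad
D=(\Xi/m)^{(u+1)/(u+2)}\,e^{(u+1)\Delta^2/(2\alpha)} .
\end{equation}
Note that $D$ does not depend on $t$ or on $(\bw_j)_j$.

Since $\phi_t$ is even and $\alpha_j\ge\alpha$, inequality (\ref{eq:NT})
applies to each $Q_j$, conditionally on $\cF$. By convexity,
\[
E\bigl(\bar Q^{-\alpha/(1-\alpha)}\mid\cF\bigr)
\le\frac1m\sum_{j\in\cN}E\bigl(Q_j^{-\alpha/(1-\alpha)}\mid\cF\bigr)
\le t^{-1/(1-\alpha)},
\]
whatever the dependence among the $\bw_j$. Markov's inequality now yields
\[
P(\bar Q\le D\mid\cF,\Xi)\le\min\bigl\{1,(D^\alpha/t)^{1/(1-\alpha)}\bigr\}.
\]
The integral of the right-hand side over $t>0$ is $D^\alpha/\alpha$. Thus, by
(\ref{eq:TD}) and Jensen's inequality,
\[
E(T\mid\cF)\le\alpha^{-1}E(D^\alpha\mid\cF)
\le\alpha^{-1}\epsilon^{\alpha(u+1)/(u+2)}\,e^{(u+1)\Delta^2/2}.
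\]
Raising this to the power $u/(u+1)$ and using Jensen's inequality again, we
find $ET^{u/(u+1)}\le\alpha^{-1}\kappa\,\epsilon^{\alpha u/(u+2)}$.
Substitution into (\ref{eq:step1}) proves (\ref{eq:gauss}). When $\tau=0$, let
$u\to\infty$.
\end{proof}

In any Gaussian design we may take $\cN$ to be the set of inactive features
that are uncorrelated with $\eta$, and then $\tau=0$. Small nonzero
correlations cost little. Fix $\alpha$, and suppose that $m\to\infty$,
$\Lambda\le m$, $\log m=o(n)$ and $n\tau^2=o(\log m)$. Then
$(1-u\tau^2)^{-n/2}=m^{o(1)}$ for each fixed $u$, and hence
\begin{equation}\label{eq:asymp}
EV\le d\,\epsilon^{\alpha}\,m^{o(1)} .
\end{equation}
The scale $\sqrt{(\log m)/n}$ for $\tau$ cannot be enlarged. For example, let
$Y$ be $X_1$ plus standard normal noise, let $\mathrm{corr}(X_1,X_2)=\rho$, and
let the other features be independent noise. The sample correlation of $X_2$
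with $Y$ is $\rho/\sqrt2+O_P(n^{-1/2})$, while those of $X_3,\ldots,X_p$ are
uniformly $O_P(\sqrt{(\log m)/n})$. If $d\ge2$ and $n\rho^2/\log m\to\infty$,
correlation ranking puts $X_2$ on both lists with probability tending to one.

\subsection{Repeated splitting and iteration}

Complementary pairs stability selection \citep{SS13} uses $K$ random splits and
keeps the features that appear in at least a fraction $\pi>1/2$ of the $2K$
lists. As observed there and by \citet{MB10}, such a feature is on both lists
for at least a fraction $2\pi-1$ of the splits. The number $V_\pi$ of selected
members of $\cN$ therefore satisfies $EV_\pi\le EV/(2\pi-1)$. Under (A2), for
example,
\[
EV_\pi\le\frac{d(d+3\Lambda)}{(2\pi-1)m},
\]
and Theorem~\ref{thm:gauss} transfers in the same way.

\citet{FSW09} also describe an iterated procedure. At each step it ranks the
features in each half by their utility when added to the current model,
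intersects two lists of length at most $d$, and refits. Suppose that case (i)
or (ii) of Proposition~\ref{prop:A2} holds with $\cN=\cA^c$, that $W$ includes
the active features, and that the same $\xi_j$ are used at all steps. For a
fixed model $\mathcal M\subseteq\cA$, the utility of $j\in\cN$ is a function of
$(\bX_j,\bW)$ that does not depend on $j$. The proofs of
Proposition~\ref{prop:A2} and Theorem~\ref{thm:weak} therefore apply to it.
When an inactive feature is first recruited, the current model is a subset of
$\cA$. By a union bound over these subsets, the probability that this ever
happens is at most $2^{|\cA|}d(d+3\Lambda)/m$. We make no claim for correlated
features ranked by a joint fit such as the Lasso.

\section{Sharpness of the bounds}\label{Sec:Lower}

Throughout this section, $Y$ is standard normal and independent of
$X\sim N(0,\Sigma)$, all $p=m$ features belong to $\cN$, $n_0\ge3$, and
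features are ranked by absolute sample correlation. Thus $\tau=0$, and all the
pairs $(X_j,Y)$ have the same distribution. We take $\Lambda$ to be an integer.

\subsection{Block designs}

\begin{theorem}\label{thm:block}
Suppose that $d\ge2r-1$ and $\mu=d(d+\Lambda)/(rm)\le1/2$. There is a
correlation matrix $\Sigma$ with $\lambda_{\max}(\Sigma)\le\Lambda$ for which
\[
P(V\ge r)\ge(\mu/4000)^{\lceil r/\Lambda\rceil}.
\]
\end{theorem}

\begin{proof}
We divide the features into independent blocks, each consisting of at most
$\Lambda$ copies of one standard normal variable. Then
$\lambda_{\max}(\Sigma)\le\Lambda$. Given $\by$, the blocks have independent
scores with a common continuous law, so their order is uniformly random. The
hypotheses imply $m\ge4d$ and $m\ge2\Lambda$.

Suppose first that $\Lambda\le d$. Put
\[
k=\lceil r/\Lambda\rceil,\qquad b=\lceil r/k\rceil,\qquad
a=\lfloor d/b\rfloor,\qquad q=\lceil m/b\rceil .
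\]
Then $b\le\Lambda$ and $r\le kb\le2r-1\le d$. It follows that
$a\ge\max\{k,d/(2b)\}$ and $4a\le q\le2m/b$. Use $q$ blocks, all of size $b$
except possibly for one shorter block. In each half, the best $a$ blocks lie
entirely on the list. The two sets of $a$ blocks have exactly $k$ members in
common with probability
\[
\frac{\binom ak^2}{\binom qk}\prod_{i=0}^{a-k-1}\Bigl(1-\frac{a-k}{q-k-i}\Bigr)
\ge\Bigl(\frac{a^2}{ekq}\Bigr)^ke^{-2a^2/q}.
\]
Here we used $(a-k)/(q-k-i)\le4a/(3q)\le1/3$, and $1-x\ge e^{-3x/2}$ on
$[0,1/3]$. Given this event, the common blocks avoid the short one with
probability at least $1-k/q\ge1/2$, and then $V\ge kb\ge r$. Moreover,
\[
\frac{a^2}q\le\frac{d^2}{bm}\le\frac k2,\qquad
\frac{a^2}{kq}\ge\frac{d^2}{8kbm}\ge\frac{d^2}{16rm}\ge\frac\mu{32}.
\]
Hence $P(V\ge r)\ge\frac12\{\mu/(32e^2)\}^k\ge(\mu/4000)^k$.

Now suppose that $\Lambda>d$, so that $\lceil r/\Lambda\rceil=1$. Put
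$a=\lfloor d/r\rfloor$ and $q=\lfloor m/\Lambda\rfloor\ge2$. Form $aq$ blocks
of size $r$, which we call small; this is possible because $aqr\le m$. Place
the remaining features in at most $q+1$ further blocks. In one half, the best
$a$ blocks are all small with probability at least
\[
\Bigl\{1+\frac{q+1}{a(q-1)}\Bigr\}^{-a}\ge e^{-3}.
\]
Given that this occurs in both halves, the lists contain independent uniform
sets of $a$ small blocks. These sets meet with probability at least
$1-e^{-a/q}$. Since $a/q\ge d\Lambda/(2rm)\ge\mu/4$, we conclude that
$P(V\ge r)\ge e^{-6}\mu/8\ge\mu/4000$.
\end{proof}

Exact copies are used only for convenience. Sample correlations are almost
surely continuous in the data and the constant has slack, so the conclusion
also holds for the nonsingular matrix $(1-s)\Sigma+sI$ when $s>0$ is small.

In the range of Theorem~\ref{thm:block}, bound (\ref{eq:allr}) is therefore
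optimal up to the constant $22$ whenever $r\le\Lambda$ or $r$ is a multiple of
$\Lambda$. For other $r$, a gap remains between the exponents $r/\Lambda$ and
$\lceil r/\Lambda\rceil$. In particular, the worst-case probability of any
false positive is of order $d(d+\Lambda)/m$, so (\ref{eq:FSW}) can fail by a
factor of order $\Lambda/d$.

\subsection{Factor designs}

We next show that the exponent $\alpha$ in Theorem~\ref{thm:gauss} cannot be
increased.

\begin{theorem}\label{thm:factor}
Fix $0<\alpha<\gamma<1$ and $\delta>0$. Let $m\to\infty$, with $\log m=o(n)$
and $d+\Lambda\le m^{1-\delta}$. There are designs satisfying {\rm(A3)} for
which
\[
EV\ge\{1-o(1)\}\frac{d\epsilon^\gamma}8,\qquad
P(V\ge1)\ge\{1-o(1)\}\bigl(1-e^{-d\epsilon^\gamma/8}\bigr).
\]
\end{theorem}

\begin{proof}
We have $d/m\le\epsilon\le2m^{-\delta}$. Hence $\ell=\log(1/\epsilon)\to\infty$,
and $s=\lceil d\epsilon^{-\gamma}\rceil\le m$ for large $m$. Let $s$ of the
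features be independent of each other and of the rest, and call them isolated.
Divide the rest into at most $2m/\Lambda$ blocks of size at most $\Lambda$. For
$j$ in block $b$, set $X_j=\sqrt{1-\alpha}\,Z_0+\sqrt\alpha\,Z_b$, where
$Z_0,Z_1,\ldots$ are independent standard normal variables. Then (A3) holds,
with $C_0$ the contribution of $Z_0$.

Consider one half. Let $g_j$ be the coordinate of $\bX_j$ along the centered
response vector. Let $v_j$ be the norm of the projection of $\bX_j$ orthogonal
to $\by$ and the constant vector. Features are ranked by decreasing
$|g_j|/v_j$. The vector $(g_j)$ has the same law as $X$, and we represent it in
the same way. Each $v_j^2$ is $\chi^2_{n_0-2}$, so a union bound and
$\log m=o(n)$ give $\max_jv_j/\min_jv_j\to1$ in probability.

Choose $\alpha<\gamma_1<\gamma_2<\gamma$ and $0<c<\gamma_1/\alpha-1$. The
number of isolated features with $|g_j|>\sqrt{2\gamma_2\ell}$ is binomial with
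mean $s\epsilon^{\gamma_2+o(1)}$. The ratio of this mean to $d$ tends to
infinity, so the number is at least $d$ with probability tending to one.
Consequently, with probability tending to one, every feature on the list has
$|g_j|>\sqrt{2\gamma_1\ell}$.

Also, $|Z_0|\le\ell^{1/4}$ with probability tending to one. On these events,
and for large $m$, a feature in block $b$ can be on the list only if
$|Z_b|>\sqrt{2(1+c)\ell}$. This inequality has probability at most
$\epsilon^{1+c}$. If $\Lambda\le d$, the expected number of features in blocks
satisfying it is at most $m\epsilon^{1+c}\le4d\epsilon^c$. If $\Lambda>d$, the
expected number of such blocks is at most
$2m\epsilon^{1+c}/\Lambda\le8\epsilon^c$. In either case, with probability
tending to one, the list contains at least $d'=\lceil d/2\rceil$ isolated
features.

This last event is invariant under permutations of the isolated features. Given
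that it occurs in both halves, the best $d'$ isolated features in the two
halves are thus independent uniform subsets of a set of size $s$. Their
expected overlap is $d'^2/s\ge d\epsilon^\gamma/8$, and they are disjoint with
probability at most $e^{-d'^2/s}$.
\end{proof}

Theorems~\ref{thm:gauss} and~\ref{thm:factor} identify the critical list
length. Let $d=m^{a+o(1)}$ and $\Lambda=m^{b+o(1)}$, where $a,b\in[0,1)$. Let
$0<\alpha<1$ and $\log m=o(n)$. If
\[
a<\alpha\{1-\max(a,b)\},
\]
then (\ref{eq:asymp}) shows that $P(V\ge1)\to0$ for every loss and every
sequence of designs satisfying (A3) with $n\tau^2=o(\log m)$. If the strict
inequality is reversed, then $P(V\ge1)\to1$ for correlation ranking in some
such designs. For bounded $\Lambda$, the critical length is
$m^{\alpha/(1+\alpha)}$, in place of $m^{1/2}$ under exchangeability.

\section{Numerical examples}\label{Sec:Num}

We close by evaluating the bounds for $m=10^6$, $n=400$ and
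$d=\lfloor n/\log n\rfloor=66$. Under exchangeability, (\ref{eq:FSW}) gives
$P(V\ge1)\le0.0044$.

Suppose instead that the inactive features are Gaussian noise with correlations
$\varrho^{|j-k|}$, where $0<\varrho<1$. They are not exchangeable, but a row sum
bound shows that Proposition~\ref{prop:A2} applies with
$\Lambda=(1+\varrho)/(1-\varrho)$. Table~\ref{Table:AR} lists the resulting
guarantees, which hold for every loss function.

\begin{table}[ht!]
\begin{center}
\caption{Bound (\ref{eq:mean}) for autoregressive noise features}
\label{Table:AR}
\begin{tabular}{|l|ccc|}
\hline
$\varrho$ & 0.5 & 0.9 & 0.99\\
\hline
$\Lambda$ & 3 & 19 & 199\\
Bound on $EV$ and $P(V\ge1)$ & 0.0050 & 0.0082 & 0.0438\\
\hline
\end{tabular}
\end{center}
\end{table}

Finally, suppose that the Gaussian noise features follow a factor model with
independent errors, in which the factors explain at most one fifth of the
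variance of each feature. Theorem~\ref{thm:gauss}, with $\alpha=0.8$,
$\Lambda=1$ and $\tau=0$, gives $EV<0.1$, whatever the number of factors and
their loadings.

\end{document}
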